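# WHAT IS A GROUND-TRUTH RANKING WORTH? MINIMAX REGRET OF CONTEXTUAL BANDITS WITH RANKING QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prompt-wise selection among generative models is a contextual bandit problem, and BALROG proposes to accelerate it by requesting ground-truth model rankings on some prompts. We determine how much such queries can give. The learner sees the noisy reward of the model it plays and, in at most $B$ of $T$ rounds, the exact ranking of the mean rewards at the current prompt. We assume a fixed number of models, Lipschitz mean rewards, intrinsic dimension $d$, and a tie-free margin condition with exponent $0<\alpha<d$, with all parameters known. We find the minimax regret up to constants for every budget, whether answers arrive before the model is chosen (early) or after (late). The lower bounds hold on regular spaces, including a Cantor space for every $(d,\alpha)$ and the unit cube when $\alpha<1$, or $\alpha=1$ and $d\ge3$.

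The rate changes form at $\alpha=d^2/(2d+1)$. Below this value, late rankings are as useful as exact mean rewards. Above it, they are polynomially less useful over a range of budgets, and an optimal learner must combine them with noisy rewards. At budget $T/\log T$, early answers give bounded regret, while late answers give regret of order $T^{1-(1+\alpha)/d}$ when $\alpha<d-1$. In that range no algorithm attains the polylogarithmic bound stated for BALROG, even with noise-free queries.

## 1 INTRODUCTION

The best generative model often depends on the prompt, and a selector normally sees only a noisy score for the model it has run. BALROG (Anonymous) adds a budget of queries to a nearest-neighbor bandit. Its abstract describes the answers as ground-truth rankings, and its algorithm implements them as noisy evaluations of all models. It states a polylogarithmic regret bound for $T/\log T$ queries (its Theorem 4.2), with the model chosen before the answer is seen (its Remark 5.1).

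To find the limits of this approach, we take the ground-truth oracle literally. A query returns the true order of the models at the current prompt, as an infallible judge would. The learner then has two quite different sources of information. Rewards measure the size of the gap between models, but they are noisy, and exploring with them costs regret. Rankings are exact, but say nothing about the size of the gap.

This second limitation drives our results. If one model leads by a known amount, Lipschitz continuity certifies that it wins in a whole neighborhood. No finite number of agreeing rankings gives such a certificate, because a small region with another winner may lie between the queried prompts. At each spatial scale, the learner must either search for these regions with queries or rule them out with rewards.

Under the assumptions of Section 3, our contributions are as follows:

- We give an algorithm, SIEVE, and a matching lower bound for every budget and both timings of the answer. The bounds cover regret and the number of suboptimal picks, with no logarithmic gap.
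- We identify a critical margin exponent. It decides whether late rankings can replace exact values, and whether rewards are needed once the budget is large enough to help.
- We determine what is achievable at BALROG's budget $T/\log T$.

## 2 RELATED WORKS

Without queries, the minimax regret under Lipschitz and margin conditions has order $T^{1-(1+\alpha)/(d+2)}$ (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013). Reeve et al. (2018) attain it up to logarithms with nearest neighbors. The classification lower bound of Audibert & Tsybakov (2007) already shows that noisy full feedback cannot improve this exponent. Exact rankings can. Our first phase is a variant of the binned successive elimination of Perchet & Rigollet, and our lower bounds follow the usual scheme of independent local perturbations.

Russo et al. (2024) and Bacchiocchi et al. (2026) study budgets of best-action queries without contexts. Their oracle names the best realized reward. Ours ranks the means, so the whole difficulty is to generalize across prompts. Sekhari et al. (2023) study contextual bandits with noisy preference queries and no reward feedback.

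Nonparametric active learning with noisy labels is treated by Minsker (2012) and Locatelli et al. (2017). There, label frequencies reveal the margin. Closer to our setting is cluster-based active learning (Dasgupta & Hsu, 2008; Urner et al., 2013; Kpotufe et al., 2015). The rule "split a cell on disagreement, otherwise label it" in our second phase comes from the PLAL procedure of Urner et al. Dasgupta & Freund (2023) also stress that a locally unanimous label may be overturned at a finer scale. These works concern label complexity and have no reward channel. To our knowledge, the optimal trade-off between rankings and paid exploration has not been determined before. Our comparison algorithm for exact values is standard Lipschitz bisection (see Bachoc et al., 2021).

## 3 PROBLEM DEFINITION

Prompts $X_1,\dots,X_T$ are drawn independently from an unknown law $\mu$ on a known metric space $(\mathcal X,\rho)$. There are $G\ge2$ models, with rewards in $[0,1]$ and unknown means $f_g$. Write $\Delta_g=\max_{g'}f_{g'}-f_g$, and let $\Delta$ be the gap between the two largest means, counted with multiplicity.

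We assume that balls of radius $r$ have mass at least of order $r^d$, that the means are Lipschitz, and that $\mu(\Delta\le\delta)\le C_\alpha\delta^\alpha$ with $0<\alpha<d$. These are Assumptions A.1–A.4, and the learner knows their constants. Unlike BALROG's margin condition, ours excludes ties of positive mass. The lower bounds also use the regularity Assumption A.5.

In round $t$ the learner sees $X_t$, decides whether to query, plays a model $g_t$, and observes its reward. A query returns the order of $f_1(X_t),\dots,f_G(X_t)$, with ties broken by index. We call the top model the *winner*. At most $B\in\{0,\dots,T\}$ queries are allowed. In the **early** protocol the answer arrives before $g_t$ is chosen. In the **late** protocol it arrives afterwards, as in BALROG.

For $q\in\{0,1\}$, define the loss
$$\ell_g(x)=\Delta_g(x)^q\,\mathbf 1\{\Delta_g(x)>0\}.$$
Then $\mathbb E\sum_{t\le T}\ell_{g_t}(X_t)$ is the regret if $q=1$. If $q=0$ it is the expected number of suboptimal picks, which determines BALROG's Optimal Pick Ratio. Its minimax values are denoted $R^{\rm early}(T,B)$ and $R^{\rm late}(T,B)$.

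Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $G$, $q$ and the constants in the assumptions. They never depend on $T$ or $B$.

## 4 THE SIEVE ALGORITHM

Put
$$s=1+\frac qd,\qquad \alpha_c=\frac{d^2}{2d+q},\qquad \kappa=(1+s)(\alpha-\alpha_c)=\alpha(1+s)-d.$$
Let $B_0=T^{(d-\alpha)/(d+2)}$ and $\bar B=\max\{B,B_0\}$. Two scales govern the problem:
$$r_*=\max\Big\{\bar B^{-\frac1{d-\alpha}},\,(\bar B/T)^{\frac1\alpha}\Big\},\qquad h=\min\Big\{1,\,(\bar B^s/T)^{\frac1{2-q+\alpha s}}\Big\}.$$
They satisfy $r_*\le h$ (Appendix A.2). With $r_j=4^{-j}$, define $J\le K$ by $r_J\le h<4r_J$ and $r_K\le r_*<4r_K$, and set
$$W=\sum_{j=J}^K r_j^{\alpha-\alpha_c}.$$

SIEVE uses nested partitions of $\mathcal X$. Level $0$ is the whole space, and level-$j$ cells have diameter at most $3r_j$. The constants $a,A,\eta,k_0,c_1$ below are fixed in Appendix A.2.

### 4.1 Reward-based screening

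Phase 1 makes no queries. Initially all models are candidates. For $j=0,\dots,J$:

1. For $N_j=\lceil A(J-j+1)r_j^{-d-2}\rceil$ rounds, play a uniformly random candidate of the level-$j$ cell containing the prompt.
2. In each cell, compute each candidate's average reward $\hat f_g$ over these rounds, with value $0$ if it was not played.
3. The *survivors* are the candidates within $4ar_j$ of the largest average. They become the candidates of the cell's children.
4. *Flag* the cell if it has at least two survivors.

If $B<B_0$, SIEVE plays a level-$J$ survivor in all remaining rounds. Otherwise it keeps only the flags and starts Phase 2.

### 4.2 Active querying

Let $L=K+k_0$. The query quotas are
$$b_j=\frac{c_1B\,r_j^{\alpha-\alpha_c}}{W}\ \ (J\le j<L),\qquad b_j=b_J\Big(\frac{r_J}{r_j}\Big)^{\eta}\ \ (j<J),\qquad b_L=\frac B2 .$$
Initially the root is *open*. For $j=0,\dots,L$, stage $j$ proceeds as follows:

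1. Query every prompt that falls in an open cell, until $\lfloor b_j\rfloor$ queries have been made.
2. If $j<L$, split each open cell whose stage-$j$ queries show two different winners. Also split each flagged open cell that received a stage-$j$ query. A split cell is replaced by its children, which are open.
3. *Close* the remaining open level-$j$ cells. Label each with a winner seen in it during stage $j$. If there is none, use a winner seen in its parent, or any model for the root.

On a closed cell, SIEVE plays the label. On an open cell it plays the revealed winner in the early protocol. In the late protocol it plays the winner at a previously queried prompt that shares the deepest cell with $X_t$, or any model if there has been no query.

The flags only force further refinement. An error in Phase 1 can therefore still be corrected by rankings, so Phase 1 needs no confidence factor $\log T$.

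### 4.3 Theoretical analysis

Define
$$\Psi=T\,\bar B^{-s}\,W^{1+s},\qquad \Phi=\sum_{t=1}^T t^{-(q+\alpha)/d}.$$

**Theorem 4.1 (Regret guarantee).** *Under Assumptions A.1–A.4, SIEVE makes at most $B$ queries. Its expected loss is at most $C(1+\Psi)$ in the early protocol and at most $C(\Phi+\Psi)$ in the late protocol.*

**Theorem 4.2 (Minimax rates).** *Under Assumptions A.1–A.5, for all $T\ge1$ and $0\le B\le T$,*
$$1+R^{\rm early}(T,B)\asymp1+\Psi,\qquad 1+R^{\rm late}(T,B)\asymp\Phi+\Psi .$$
*The lower bounds hold even if $\mu$ is known. The bound $1+R^{\rm late}\gtrsim\Phi$ holds even if all rewards and all means at $X_t$ are revealed after every round.*

The proofs are in Appendices A and B. Evaluating $W$ gives Table 1.

**Table 1.** The order of $1+\Psi$ is one plus the entry shown. The last four rows assume $B\ge B_0$.

| Regime | Regret, $\alpha_c=\frac{d^2}{2d+1}$ | Suboptimal picks, $\alpha_c=\frac d2$ |
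|---|---|---|
| $B\le B_0$ | $T^{1-\frac{1+\alpha}{d+2}}$ | $T^{1-\frac{\alpha}{d+2}}$ |
| $\alpha<\alpha_c$, $B\le T^{1-\alpha/d}$ | $TB^{-\frac{1+\alpha}{d-\alpha}}$ | $TB^{-\frac{\alpha}{d-\alpha}}$ |
| $\alpha<\alpha_c$, $B\ge T^{1-\alpha/d}$ | $T^{-\frac1d}(T/B)^{\frac{d-\alpha}{\alpha}}$ | $(T/B)^{\frac{d-\alpha}{\alpha}}$ |
| $\alpha=\alpha_c$ | $TB^{-1-\frac1d}\log^{2+\frac1d}(eh/r_*)$ | $(T/B)\log^2(eh/r_*)$ |
| $\alpha>\alpha_c$ | $(T^d/B^{d+1})^{\frac{d+1-\alpha}{d+\alpha(d+1)}}$ | $(T/B)^{\frac{d+2-\alpha}{2+\alpha}}$ |

Informally, the transition arises as follows. There can be $r^{\alpha-d}$ cells of radius $r$ on which the gap has order $r$. If $b$ queries are spread over them, each can still hide a ball of radius $\varepsilon=(r^\alpha/b)^{1/d}$ with a different winner. Together these balls cost $r^{\alpha-d}\varepsilon^{d+q}=r^\kappa b^{-s}$ per round. If $\kappa<0$, the finest scale dominates. If $\kappa>0$, coarse scales dominate, and it pays to clear them with rewards at a total cost of $r^{q+\alpha-d-2}$. The two costs balance at $h$.

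## 5 EVALUATION OF THE QUERY MODEL

Throughout this section, Assumptions A.1–A.5 hold.

### 5.1 The budget of BALROG

Substitution in Table 1 gives the following.

**Corollary 5.1.** *Let $B=\lfloor T/\log T\rfloor$ and $T\to\infty$.*

1. *With late answers and $\alpha<d-1$, the minimax regret has order $T^{1-(1+\alpha)/d}$.*
2. *With early answers, the minimax regret is bounded.*
3. *With early answers, the minimax number of suboptimal picks has order $(\log T)^{d/\alpha-1}$ if $\alpha<d/2$, order $\log T\,(\log\log T)^2$ if $\alpha=d/2$, and order $(\log T)^{(d+2-\alpha)/(2+\alpha)}$ if $\alpha>d/2$.*

By the last sentence of Theorem 4.2, the lower bound in part 1 also applies to BALROG's own feedback. Our hard instances satisfy its five assumptions. Its polylogarithmic bound therefore fails for $\alpha<d-1$, a range that contains all four pairs $(\alpha,d)$ estimated in its Table 4.

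### 5.2 Rankings versus exact values

Let $V^{\rm late}$ be the minimax loss when a late query returns the whole vector $(f_g(X_t))_g$.

**Proposition 5.2.** *We have $1+V^{\rm late}(T,B)\asymp\Phi+T\bar B^{-(q+\alpha)/(d-\alpha)}$. Consequently, $(1+R^{\rm late})/(1+V^{\rm late})$ is bounded over all $(T,B)$ if and only if $\alpha<\alpha_c$. If $\alpha>\alpha_c$, it grows polynomially in $T$ for a range of budgets.*

For example, on $[0,1]$ with $\alpha=1/2$, bounded regret takes order $T^{1/3}$ exact values but order $T^{1/2}$ rankings.

### 5.3 Removing the rewards

**Proposition 5.3.** *Let $B\ge B_0$. If $\alpha<\alpha_c$, a learner that ignores all rewards attains the bounds of Theorem 4.1. If $\alpha>\alpha_c$, the worst-case loss $R$ of every such learner satisfies $1+R\gtrsim TB^{-s}$, in either protocol.*

For $\alpha>\alpha_c$ we have $\Psi\asymp h^\kappa\,TB^{-s}$. So with early answers and $B=T^b$, where $\frac{d-\alpha}{d+2}<b<\frac1s$, the two sources of feedback together are polynomially better than either alone.

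## 6 CONCLUSION

Under Lipschitz, tie-free margin and regularity conditions, we determined the value of a budget of exact rankings up to constants. Queries start to help at $B_0$. Beyond that budget, the sign of $\alpha-\alpha_c$ decides whether rankings suffice or must be guided by rewards. We do not address adaptation to unknown parameters, ties of positive mass, or the optimal dependence on $G$.

## REFERENCES

Anonymous. BALROG: Contextual bandits meets active learning for online generative model selection. Manuscript under review.

J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

F. Bacchiocchi, M. Castiglioni, A. Marchesi, and F. E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.

F. Bachoc, T. Cesari, and S. Gerchinovitz. The sample complexity of level set approximation. *AISTATS*, 2021.

S. Dasgupta and Y. Freund. Active learning using region-based sampling. arXiv:2303.02721, 2023.

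S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. *ICML*, 2008.

A. Käenmäki, T. Rajala, and V. Suomala. Existence of doubling measures via generalised nested cubes. *Proceedings of the AMS*, 2012. arXiv:1011.0683.

S. Kpotufe, R. Urner, and S. Ben-David. Hierarchical label queries with data-dependent partitions. *COLT*, 2015.

A. Locatelli, A. Carpentier, and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. *COLT*, 2017.

S. Minsker. Plug-in approach to active learning. *JMLR*, 2012.

V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Annals of Statistics*, 2013.

H. Reeve, J. Mellor, and G. Brown. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*, 2018.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.

M. Russo et al. Online learning with sublinear best-action queries. arXiv:2407.16355, 2024.

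A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Contextual bandits and imitation learning via preference-based active queries. arXiv:2307.12926, 2023.

R. Urner, S. Wulff, and S. Ben-David. PLAL: Cluster-based active learning. *COLT*, 2013.

# APPENDIX

## A THE REGRET BOUND

### A.1 Assumptions

The space $\mathcal X$ is compact with diameter at most $1$, and $\mathbb B(x,r)$ denotes an open ball.

**Assumption A.1 (Intrinsic dimension).** $\mu(\mathbb B(x,r))\ge C_dr^d$ for all $x\in\mathcal X$ and $0<r\le1$.

**Assumption A.2 (Lipschitz continuity).** Each $f_g$ is $\lambda$-Lipschitz, with $\lambda>0$.

**Assumption A.3 (Margin without ties).** $\mu(\Delta\le\delta)\le C_\alpha\delta^\alpha$ for all $\delta>0$, where $0<\alpha<d$.

**Assumption A.4 (Rewards).** The pairs $(X_t,Y_t)$ are i.i.d., with $Y_t\in[0,1]^G$ and $\mathbb E[Y_t^g\mid X_t]=f_g(X_t)$.

**Assumption A.5 (Regularity, for lower bounds only).** The space carries a probability measure $\mu$ that satisfies A.1 and $\mu(\mathbb B(x,r))\le Cr^d$. There is $\gamma\in[\alpha,d]$, with $\gamma>\alpha$ if $q+\alpha=d$, such that for every $y$ and $\varepsilon\in(0,1]$, some $\tau\in[\varepsilon,2\varepsilon]$ satisfies
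$$\mu\{x:|\rho(x,y)-\tau|\le\delta\}\le C\varepsilon^{d-\gamma}\delta^\gamma\qquad(0<\delta\le\varepsilon).$$
Finally, $C_\alpha$ exceeds a constant determined by $\lambda$, $\alpha$ and this space.

The cube $[0,1]^d$ with the sup norm and Lebesgue measure has $\gamma=1$. It therefore qualifies if $\alpha<1$, or if $\alpha=1$ and $d\ge3$.

For arbitrary $0<\alpha<d$, take $\{0,1\}^{\mathbb N}$ with the fair-coin measure and $\rho=2^{-n/d}$, where $n$ is the length of the common prefix. Its nonzero distances form a geometric sequence, so some $\tau\in[\varepsilon,2\varepsilon]$ is at least $c\varepsilon$ away from all of them. Hence $\gamma=d$ works.

### A.2 Notations

**Scales.** We use three facts:
$$r_*\le h,\qquad h^{q+\alpha-d-2}\lesssim1+\Psi,\qquad W\lesssim\bar B\,h^{d-\alpha_c}.\tag{1}$$
Since $\bar B\ge B_0$, we have $\bar B^{-1/(d-\alpha)}\le T^{-1/(d+2)}\le h$. If $h=1$, the first two facts are immediate. If $h<1$, then
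$$Th^\alpha/\bar B\ge T(h^\alpha/\bar B)^s=h^{q-2}\ge1,$$
which gives the first fact. The middle equality gives $h^{q+\alpha-d-2}=T\bar B^{-s}h^\kappa\lesssim\Psi$. For the third fact, write $r_j^{\alpha-\alpha_c}=r_j^{\alpha-d}r_j^{d-\alpha_c}$ and use $r_j^{\alpha-d}\lesssim\bar B$ for $j\le K$.

**Cells.** Apply Theorem 2.1 of Käenmäki et al. (2012) with ratio $1/4$. On a compact metric space it gives nested Borel partitions in which every level-$j$ cell contains an open ball of radius $r_j/6$ and lies in a closed ball of radius $4r_j/3$. Replace level $0$ by $\{\mathcal X\}$, and let $Q_j(x)$ be the level-$j$ cell of $x$.

Each level-$j$ cell has mass at least $c_0r_j^d$, where $c_0=C_d6^{-d}$. Put $a=3\max\{\lambda,1\}$. On such a cell each $f_g$ varies by at most $ar_j$, and $\Delta_g$ and $\Delta$ vary by at most $2ar_j$.

A cell is *mixed* if it contains points with different winners. On a mixed level-$j$ cell, $\Delta\le2ar_j$. Let $\mathcal D_j$ be the family of level-$j$ cells that meet $\{\Delta\le8ar_j\}$. By A.3,
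$$\mu\big(\textstyle\bigcup\mathcal D_j\big)\lesssim r_j^\alpha,\qquad|\mathcal D_j|\lesssim r_j^{\alpha-d}.\tag{2}$$
We repeatedly use that $\Delta_g(x)>0$ implies $\Delta(x)\le\Delta_g(x)$. Summing A.3 over dyadic ranges of $\Delta$ also gives
$$\int\min\{1,(r/\Delta)^{k}\}\,d\mu\lesssim r^\alpha\qquad\text{for fixed }k>\alpha.\tag{3}$$

**Constants.** Set $\eta=(d-\alpha)/2$. Fix $m\ge2s$ with $m\eta>q+\alpha$, then fix $p>\max\{1,m\alpha,q+\alpha,\kappa+\eta s\}$, and put $A=6pG/c_0$. Choose the constant $k_0\ge2$ so large that $C_\alpha(2ar_{L-1})^\alpha\le r_*^\alpha/8$. Since $\sum_{j<L}b_j\lesssim c_1B$, a small constant $c_1$ makes this sum at most $B/2$. SIEVE therefore respects its budget.

For the analysis we let SIEVE run on an infinite sequence of rounds, and charge only the first $T$.

### A.3 Proof of Theorem 4.1

Let $M_j$ be the mass of the union of the level-$j$ cells that are mixed or flagged, and put $M_{-1}=1$. There are no flags at levels $j>J$. All the $M_j$ are determined by Phase 1.

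**Lemma A.6 (Screening).**

1. *For $j\le J$, playing a level-$j$ survivor on a fresh prompt has expected loss $\lesssim r_j^{q+\alpha}$.*
2. *For $j\le J$, a given mixed level-$j$ cell is unflagged with probability $\lesssim(r_J/r_j)^{2p}$.*
3. *For every $j\ge0$, $\|M_j\|_m\lesssim r_j^\alpha$.*

*Proof.* Fix $x$ and $j\le J$, and condition on the earlier stages. Define
$$\xi_j(x)=\big(\max_g|\hat f_g-f_g(x)|-2ar_j\big)_+,$$
where $g$ ranges over the candidates of $Q_j(x)$.

The number $n$ of plays of a candidate in this cell is binomial with parameters $N_j$ and $\pi\ge c_0r_j^d/G$. Let $\bar f_g$ be the $\mu$-average of $f_g$ on the cell. For $0<u\le1$, Hoeffding's inequality gives
$$\mathbb P(|\hat f_g-\bar f_g|>u)\le2\,\mathbb Ee^{-2nu^2}\le2e^{-N_j\pi u^2/2}.$$
For $u>1$ the probability is zero. Take $u=ar_j+v$ and use $|\bar f_g-f_g(x)|\le ar_j$. By the choice of $A$,
$$\mathbb P(\xi_j(x)>v)\le2G\,(r_J/r_j)^{2p}\,e^{-v^2/r_j^2}\qquad(v\ge0).\tag{4}$$
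Thus $\|\xi_j(x)\|_p\lesssim r_J^2/r_j$. It follows that
$$Z_j(x):=8ar_j+2\sum_{i\le j}\xi_i(x)\quad\text{satisfies}\quad\|Z_j(x)\|_p\lesssim r_j.$$

Let $F_j$ be the largest mean at $x$ among the level-$j$ candidates. All estimation errors are at most $2ar_j+\xi_j$, so every survivor has mean at least $F_j-8ar_j-2\xi_j$. If a candidate with mean $F_j$ is eliminated, the empirical leader has mean strictly greater than $F_j-2\xi_j$. Hence $F_{j+1}\ge F_j-2\xi_j$, and such an elimination requires $\xi_j>0$. By induction, every level-$j$ survivor satisfies $\Delta_g(x)\le Z_j(x)$.

For part 1, the loss at $x$ is at most $Z_j(x)^q\mathbf 1\{\Delta(x)\le Z_j(x)\}$. Its expectation is $\lesssim r_j^q\min\{1,(r_j/\Delta(x))^{p-q}\}$. Now apply (3).

For part 2, choose two points of the cell with different winners. Both winners survive unless some $\xi_i$ with $i\le j$ is positive at one of these points. Sum (4) at $v=0$.

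For part 3, the mixed cells have mass $\lesssim r_j^\alpha$. If $Q_j(x)$ is flagged, then $\Delta(x)\le Z_j(x)$. By Minkowski's inequality, the $L^m$ norm of the flagged mass is at most
$$\int\mathbb P\big(\Delta(x)\le Z_j(x)\big)^{1/m}d\mu(x)\lesssim\int\min\{1,(r_j/\Delta)^{p/m}\}\,d\mu\lesssim r_j^\alpha.\qquad\square$$

By part 1 and (1), the expected loss of Phase 1 is
$$\lesssim\sum_{j\le J}(J-j+1)\,r_j^{q+\alpha-d-2}\lesssim h^{q+\alpha-d-2}\lesssim1+\Psi.\tag{5}$$
If $B<B_0$, then $h=T^{-1/(d+2)}$, and the remaining rounds cost $\lesssim Th^{q+\alpha}=h^{q+\alpha-d-2}$. This proves the theorem in that case. From now on $\bar B=B$.

Let $E_j$ be the sum of $\int_Q\ell_g\,d\mu$ over the level-$j$ cells $Q$ that are ever closed, where $g$ is the label of $Q$.

**Lemma A.7 (Closed cells).** $\sum_{j<L}\mathbb EE_j\lesssim B^{-s}W^{1+s}$.

*Proof.* The label $g$ of a closed level-$j$ cell $Q$ wins somewhere in the parent of $Q$. Hence $\Delta_g\le8ar_j$ on $Q$. This also holds trivially at the root.

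Call a pair $(Q,g)$ *harmful* if $\Delta_g\le8ar_j$ on $Q$ and $u:=\mu(Q\cap\{\Delta_g>0\})>0$. Only harmful pairs contribute to $E_j$. They have $Q\in\mathcal D_j$, so there are $\lesssim r_j^{\alpha-d}$ of them.

We first show that a harmful pair satisfies
$$\int_Q\ell_g\,d\mu\lesssim u^s.\tag{6}$$
Take $x\in Q$ with $\delta=\Delta_g(x)>0$. Let $k\ge j$ be the smallest level with $2ar_k<\delta$. Then $r_k\ge\delta/(8a)$, and $\Delta_g>0$ throughout $Q_k(x)\subseteq Q$. Thus $u\ge c_0(\delta/8a)^d$. So $\sup_Q\Delta_g\lesssim u^{1/d}$, which gives (6).

Condition on the history at the start of stage $j<L$. The prompts queried in this stage are i.i.d. from $\mu$ conditioned on the open region, whose mass is at most $M_{j-1}$. An open cell $Q$ is closed with label $g$ only if all of them miss $Q\cap\{\Delta_g>0\}$. This has probability at most $e\cdot e^{-b_ju/M_{j-1}}$, where the factor $e$ accounts for rounding. By (6), the conditional expected contribution of the pair is
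$$\lesssim u^se^{-b_ju/M_{j-1}}\lesssim(M_{j-1}/b_j)^s.\tag{7}$$

*Levels $J\le j<L$.* By (7) and Lemma A.6(3),
$$\mathbb EE_j\lesssim r_j^{\kappa}b_j^{-s}\asymp B^{-s}W^sr_j^{\alpha-\alpha_c}.$$
Since $L-K$ is constant, these terms sum to $\lesssim B^{-s}W^{1+s}$.

*Levels $j<J$, cells with a stage-$j$ query.* If such a cell is closed with a harmful label, it is mixed and unflagged. Flags are determined before Phase 2. So (7), the Cauchy–Schwarz inequality and Lemma A.6(2,3) bound the contribution by a constant times
$$r_j^\kappa b_j^{-s}(r_J/r_j)^p=r_J^\kappa b_J^{-s}\,(r_J/r_j)^{p-\kappa-\eta s}.$$

*Levels $j<J$, cells with no stage-$j$ query.* An open cell receives no query with conditional probability at most
$$e\cdot e^{-c_0b_jr_j^d/M_{j-1}}\lesssim\big(M_{j-1}/(b_jr_j^d)\big)^m.$$
By (2) and Lemma A.6(3), the contribution is at most a constant times
$$r_j^{q+\alpha}\big(r_j^{\alpha-d}/b_j\big)^m=r_J^{q+\alpha}\big(r_J^{\alpha-d}/b_J\big)^m(r_J/r_j)^{m\eta-q-\alpha}.$$
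The last fact in (1) gives $r_J^{\alpha-d}/b_J\lesssim1$. Hence
$$r_J^{q+\alpha}\big(r_J^{\alpha-d}/b_J\big)^m\lesssim r_J^{q+\alpha}\big(r_J^{\alpha-d}/b_J\big)^s=r_J^\kappa b_J^{-s}.$$

Both series over $j<J$ are geometric. They sum to $\lesssim r_J^\kappa b_J^{-s}\lesssim B^{-s}W^{1+s}$. $\square$

Each prompt is independent of the past, so cells closed at levels $j<L$ cost at most $T\sum_{j<L}\mathbb EE_j\lesssim\Psi$.

**The last level.** Cells closed at level $L$ cost $\lesssim r_*^{q+\alpha}$ per round, by (2) and the bound $\Delta_g\le8ar_L$ on their labels. If $B\le T^{1-\alpha/d}$, then $r_*=B^{-1/(d-\alpha)}$ and
$$Tr_*^{q+\alpha}=TB^{-s}r_*^\kappa\lesssim\Psi.$$

Otherwise $r_*^\alpha=B/T$. Since $L-1>J$, the open region of stage $L$ lies in the union of the mixed level-$(L-1)$ cells. This is a fixed set of mass at most $B/(8T)$. Let $N$ count the first $T$ prompts that fall in it. Stage $L$ ends by round $T$ with probability at most
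$$\mathbb P(N\ge\lfloor B/2\rfloor)\le2^{1-B/2}\,\mathbb E2^N\le2e^{-B/5}.$$
The cost is then at most $2Te^{-B/5}\lesssim1$.

Open cells cost nothing in the early protocol. Together with (5), this proves the first bound. Since $\Phi\ge1$, the next lemma proves the second.

**Lemma A.8 (Open cells).** *In the late protocol, the expected loss on open cells is $\lesssim\Phi$.*

*Proof.* The first round of Phase 2 costs at most $1$. Consider its $t$-th round, with $t\ge2$. Let $k(x)$ be the deepest level at which the cell of $x$ contains an earlier Phase 2 prompt, queried or not. If $x$ is such a prompt, put $k(x)=\infty$ and $r_\infty=0$.

Suppose $x$ lies in an open level-$j$ cell. Every earlier Phase 2 prompt in this cell was queried. If $j\ge1$, the parent cell contains a queried prompt, so $k(x)\ge j-1$. Whether $k(x)\ge j$ or $k(x)=j-1$, some queried prompt therefore shares the level-$k(x)$ cell of $x$. The model played at $x$ thus has $\Delta_g(x)\le2ar_{k(x)}$.

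For each $x$, we have $\mathbb P(k(x)=k)\le(1-c_0r_{k+1}^d)^{t-1}$. By A.3, the expected loss on open cells in this round is
$$\lesssim\sum_{k\ge0}r_k^{q+\alpha}e^{-ctr_k^d}\lesssim t^{-(q+\alpha)/d}.$$
Sum over $t\le T$. $\square$

## B THE LOWER BOUND

### B.1 The instances

Let $\mu$ be the measure of A.5. Fix $o\in\mathcal X$ and define the baseline gap $\beta(x)=\rho(x,o)^{d/\alpha}$. It is $(d/\alpha)$-Lipschitz, and $\mu(\beta\le\delta)\lesssim\delta^\alpha$.

**Patches.** Fix $\theta\in(0,1/2)$ so small that the annulus $\{\theta r^{\alpha/d}\le\rho(x,o)<r^{\alpha/d}\}$ has mass $\gtrsim r^\alpha$ for all $r\in(0,1]$. Take a maximal $\theta r$-separated subset of this annulus. The balls $\mathbb B(z,\theta r/2)$ around its points are the *patches* of scale $r$. They are disjoint, and their number is $\asymp r^{\alpha-d}$ by volume comparison. Since $r\le r^{\alpha/d}$, on each of them
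$$(\theta/2)^{d/\alpha}\,r\le\beta\le2^{d/\alpha}\,r.$$
Fix $0<\omega<(\theta/4)^{d/\alpha}$ and let $\mathcal R=\{1,\omega,\omega^2,\dots\}$. Patches of different scales in $\mathcal R$ are then disjoint too.

**Needles.** Choose a finite set $\mathcal S\subset\mathcal R$ and radii $\varepsilon_r\le\theta r/16$ for $r\in\mathcal S$. In a patch with center $z$ and scale $r\in\mathcal S$, the *sites* form a maximal $4\varepsilon_r$-separated subset of $\mathbb B(z,\theta r/4)$. There are $\gtrsim(r/\varepsilon_r)^d$ of them. For a site $y$, take $\tau_y\in[\varepsilon_r,2\varepsilon_r]$ from A.5 and define
$$\varphi_y(x)=\Lambda(\rho(x,y)-\tau_y).$$
The *needles* $\mathcal N_y=\{\varphi_y<0\}$ are disjoint subsets of the patch.

Outside the patch, $\rho(x,y)\ge\theta r/4$. There $\varphi_y(x)\ge\Lambda\rho(x,y)/2$, while $\beta(x)\le\beta(y)+(d/\alpha)\rho(x,y)\lesssim\rho(x,y)$. Fix the constant $\Lambda\ge d/\alpha$ so that $\varphi_y\ge\beta$ outside the patch.

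**The prior.** Independently for each patch with scale in $\mathcal S$, activate no site with probability $1/2$, and otherwise activate one uniformly random site. Put
$$F=\min\Big\{\beta,\ \min_{y\text{ active}}\varphi_y\Big\},\qquad f_1=\frac12,\qquad f_2=\frac12-\sigma F,\qquad\sigma=\frac{\min\{\lambda,1/4\}}{\Lambda}.$$
All other models have mean zero, and rewards are independent Bernoulli variables given the prompt.

The function $f_2$ is $\lambda$-Lipschitz with values in $[1/4,3/4]$, and $\Delta=\sigma|F|$. The state of a patch affects the means only inside that patch. A ranking reveals only whether the prompt lies in an active needle.

**Lemma B.1.** *All these instances satisfy A.3, with a constant independent of $\mathcal S$ and the radii, in each of two cases:*

1. *$\varepsilon_r^d$ is proportional to $r^\alpha$ on $\mathcal S$, which includes the case $|\mathcal S|=1$;*
2. *$\varepsilon_r=\theta r/16$ and $\gamma>\alpha$.*

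*Proof.* Where $|F|\le\delta$, either $\beta\le\delta$, or $|\rho(x,y)-\tau_y|\le\delta$ for the active site $y$ of the patch containing $x$. The first set has mass $\lesssim\delta^\alpha$. So does the union of all patches with $r\le\delta$.

A scale with $\varepsilon_r<\delta<r$ contributes $\lesssim r^{\alpha-d}\delta^d$. These terms sum to $\lesssim\delta^\alpha$.

By A.5, the scales with $\delta\le\varepsilon_r$ contribute
$$\lesssim\delta^\alpha\sum_{r:\,\varepsilon_r\ge\delta}(\varepsilon_r/r)^{d-\alpha}(\delta/\varepsilon_r)^{\gamma-\alpha}.$$
Both factors in each term are at most one. In case 1 the first factor is geometric along $\mathcal R$, and in case 2 the second is, each with a fixed ratio different from one. The sum is therefore bounded. $\square$

### B.2 The cost of one patch

An early learner can simulate a late one, so we work in the early protocol.

**Lemma B.2.** *Let $P$ be a patch of scale $r$, and write $\varepsilon=\varepsilon_r$. Let $U_P$ be the expected number of queries in $P$ under the prior. The expected loss in $P$ under the prior is at least*
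$$c\,v\,\Big[1-C\,U_P\,\frac{\varepsilon^d+1/T}{r^d}\Big]_+,\qquad v=\min\{T\varepsilon^{q+d},\,r^{q-2}\}.$$

*Proof.* Condition on the states of all other patches. Let $\mathbb P_0$ be the law of the interaction when $P$ has no active site, and $\mathbb P_y$ the law when $y$ is active. The learner's random seed is part of the history.

Under $\mathbb P_0$, let $U$ be the expected number of queries in $P$, and $n$ the expected number of plays of model 2 in $P$. Define $U_y$ and $n_y$ in the same way for $\mathcal N_y$. Then $\sum_yU_y\le U$ and $\sum_yn_y\le n$. The loss in $P$ under $\mathbb P_0$ is $\gtrsim nr^q$.

Let $\mathbb P'_y$ be the hybrid law in which rewards are generated with $y$ active, but queries are answered as under $\mathbb P_0$. The reward means differ only for model 2 in $P$, and there by $O(r)$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_y')\le\zeta:=Cr\sqrt n.$$
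The laws $\mathbb P_y'$ and $\mathbb P_y$ can be coupled to agree until the first query in $\mathcal N_y$. Under $\mathbb P'_y$, such a query occurs with probability at most $U_y+\zeta$. Therefore
$$\mathrm{TV}(\mathbb P_0,\mathbb P_y)\le U_y+2\zeta.\tag{8}$$

When $y$ is active, every model other than 2 has loss $\gtrsim\varepsilon^q$ on the core $\mathcal C_y=\mathbb B(y,\varepsilon/2)$. Let $\psi_t$ be the probability that the learner neither queries nor plays model 2 in round $t$, given the history before that round and the event $X_t\in\mathcal C_y$. This is the same function of the history under both laws. Since $X_t$ is independent of the history,
$$\mu(\mathcal C_y)\sum_{t\le T}\mathbb E_0[1-\psi_t]\le U_y+n_y .$$
The loss in $P$ under $\mathbb P_y$ is $\gtrsim\varepsilon^{q+d}\sum_t\mathbb E_y\psi_t$. By (8), it is at least
$$cT\varepsilon^{q+d}\Big[1-U_y-2\zeta-C\,\frac{U_y+n_y}{T\varepsilon^d}\Big]_+ .$$
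Averaging over the $\gtrsim(r/\varepsilon)^d$ sites gives at least
$$cT\varepsilon^{q+d}\Big[1-Cr\sqrt n-\frac{Cn}{Tr^d}-CU\,\frac{\varepsilon^d+1/T}{r^d}\Big]_+ .\tag{9}$$

Fix a small constant $c'$. If $n\ge c'vr^{-q}$, the loss under $\mathbb P_0$ is already $\gtrsim v$. Otherwise $nr^2\le c'$ and $n/(Tr^d)\le c'$, so the two terms involving $n$ in (9) sum to at most $1/2$. In both cases the claimed bound holds conditionally, with $U$ in place of $U_P$.

Finally, average over the other patches and use convexity of the positive part. The average of $U$ is at most $2U_P$, because $P$ has no active site with probability $1/2$. $\square$

### B.3 Proof of Theorem 4.2

The upper bounds are Theorem 4.1. It remains to prove $1+R^{\rm early}\gtrsim\Psi$ and $1+R^{\rm late}\gtrsim\Phi$.

**The term $\Psi$.** Let $\nu=|\mathcal S|$, and suppose that $\nu=1$ or $\kappa=0$. Then $r^\kappa$ has one value on $\mathcal S$. For a small constant $c_2\le(\theta/16)^d$, set
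$$\varepsilon_r^d=c_2\,\nu\,r^\alpha/\bar B,\qquad D=c_2^{-1/\alpha}.$$
Suppose that every $r\in\mathcal S$ satisfies
$$\nu\le(r/r_*)^{d-\alpha},\qquad r\ge Dr_*,\qquad\nu^s(r/h)^{2-q+\alpha s}\lesssim1.\tag{10}$$
By the definitions of $r_*$ and $h$, these conditions imply, in order,
$$\varepsilon_r\le\theta r/16,\qquad T\varepsilon_r^d\ge1,\qquad T\varepsilon_r^{q+d}\lesssim r^{q-2}.$$
Lemma B.1(1) applies. Moreover $T\varepsilon_r^{q+d}=c_2^s\,T(\nu/\bar B)^sr^\kappa\,r^{d-\alpha}$. Summing Lemma B.2 over the patches $P$, with scales $r_P$, gives
$$R^{\rm early}\gtrsim T(\nu/\bar B)^s\,r^\kappa\sum_P\Big[r_P^{d-\alpha}-2Cc_2\,\nu\,\frac{U_P}{\bar B}\Big].$$
Here $\sum_Pr_P^{d-\alpha}\ge c\nu$ and $\sum_PU_P\le\bar B$, and the constants $c,C$ do not depend on $c_2$. Fixing $c_2$ small enough yields
$$R^{\rm early}\gtrsim T\bar B^{-s}\,\nu^{1+s}\,r^\kappa.\tag{11}$$
We now choose the scales. Let $H=h/r_*$.

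*Case 1: $\alpha=\alpha_c$ and $H$ exceeds a large constant.* Take $\mathcal S=\mathcal R\cap[r_*H^{1/3},r_*H^{2/3}]$. Then $\nu\asymp\log H\asymp W$. Both $r/r_*$ and $h/r$ are at least $H^{1/3}$, so (10) holds. Since $\kappa=0$, the bound (11) has order $\Psi$.

*Case 2: all remaining situations.* Put $\bar r=r_*$ if $\alpha<\alpha_c$, and $\bar r=h$ otherwise. Then $\Psi\asymp T\bar B^{-s}\bar r^\kappa$.

If $D\bar r\le1$, take a single scale $r\in\mathcal R\cap[D\bar r,D\bar r/\omega)$. Then (10) holds, and (11) has order $\Psi$.

If $D\bar r>1$, then $\bar r\asymp h\asymp1$. Since $T\bar B^{-s}\le h^{-(2-q+\alpha s)}$, we have $\Psi\lesssim1$, and there is nothing to prove.

**The term $\Phi$.** If $q+\alpha>d$, then $\Phi\lesssim1$. Otherwise take $\varepsilon_r=\theta r/16$ and keep only one site in each patch. If $q+\alpha<d$, let $\mathcal S$ consist of the smallest $r\in\mathcal R$ with $r\ge T^{-1/d}$. If $q+\alpha=d$, let it consist of all such $r$. Lemma B.1 covers both choices.

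Fix a patch. Since $Tr^d\ge1$, with probability $\gtrsim1$ it receives a prompt by round $T$, and its first prompt lands in the core. Before that round no prompt has visited the patch. So even complete knowledge of the rewards and means at earlier prompts says nothing about its state. A late learner's choice in that round is therefore independent of the state.

On the core, every model has loss $\gtrsim r^q$ in at least one of the two equally likely states. Summing over patches gives expected loss
$$\gtrsim\sum_{r\in\mathcal S}r^{q+\alpha-d}\asymp\Phi.\qquad\square$$

## C PROOFS FOR SECTION 5

### C.1 Proof of Proposition 5.2

**Upper bound.** If $B<B_0$, use SIEVE without queries. Otherwise fix a depth $L'$ and open the root. Each open level-$j$ cell queries the first prompt $x$ that it receives. In that round it plays the winner found by its parent, or any model at the root. If $j<L'$ and $\Delta(x)\le2ar_j$, the cell is split. Otherwise it is closed with the winner at $x$ as its label.

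The opened level-$j$ cells have total mass $\lesssim r_j^\alpha$, so there are $\lesssim r_j^{\alpha-d}$ of them. Hence some depth with $r_{L'}\asymp B^{-1/(d-\alpha)}$ respects the budget.

Labels at levels $j<L'$ are optimal throughout their cells. Labels at level $L'$ cost $\lesssim Tr_{L'}^{q+\alpha}$ in total. The query rounds cost
$$\lesssim\sum_jr_j^{q+\alpha}\min\{r_j^{-d},T\}\lesssim\Phi.$$

**Lower bound.** The term $\Phi$ follows from Theorem 4.2. For the other term, take a small constant $c_3\le1$. Let $r$ be the largest element of $\mathcal R$ with $r\le c_3\bar B^{-1/(d-\alpha)}$, and put $\varepsilon=\theta r/16$. If $Tr^d<1$, then $Tr^{q+\alpha}\le\Phi$ and we are done.

Otherwise repeat the proof of Lemma B.2. The coupling now lasts until the first query in $P$, so $U$ replaces $U_y$ in (8). The loss in a patch is then at least $cv[1-CU_P]_+$. Here $v\asymp Tr^{q+d}$, because $r\le T^{-1/(d+2)}$. For small $c_3$ there are at least $2C\bar B$ patches. The total loss is therefore $\gtrsim Tr^{q+\alpha}$, as required.

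**Comparison.** Let $\alpha<\alpha_c$. For $B\le T^{1-\alpha/d}$, we have $\Psi\asymp T\bar B^{-(q+\alpha)/(d-\alpha)}$. For larger $B$, both quantities are $\lesssim\Phi$. The ratio is thus bounded.

Let $\alpha\ge\alpha_c$, and take $B=\lceil T^b\rceil$ with $b$ slightly above $(d-\alpha)/(d+2)$. Then $TB^{-(q+\alpha)/(d-\alpha)}=TB^{-s}r_*^\kappa$ dominates $\Phi$, and $h/r_*$ grows as a positive power of $T$. The ratio has order $(h/r_*)^\kappa$ if $\alpha>\alpha_c$, and order $(\log T)^{1+s}$ if $\alpha=\alpha_c$. $\square$

### C.2 Proof of Proposition 5.3

If $\alpha<\alpha_c$, skip Phase 1 and run Phase 2 with $J=0$ and no flags. This changes $W$ by at most a constant factor. The bound $M_j\lesssim r_j^\alpha$ now holds deterministically, and there are no levels $j<J$. The rest of the proof of Theorem 4.1 is unchanged.

For the lower bound, delete the rewards from the history of a learner that ignores them. In Lemma B.2 we then have $\mathbb P_y'=\mathbb P_0$, so we may take $\zeta=0$. The lemma therefore holds with $v=T\varepsilon^{q+d}$. Take the single scale $r=1$ and $\varepsilon^d=c_2/B$. If $T\varepsilon^d\ge1$, the summation leading to (11) gives loss $\gtrsim TB^{-s}$. Otherwise $TB^{-s}\lesssim1$, and the claim is immediate. $\square$
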